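# Multiaccess Channel with an Arbitrary Conferencing Network and a Multi-Antenna Fast-Fading Eavesdropper: Secrecy Capacity to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian multiaccess wiretap channel in which $K$ encoders confer over an arbitrary graph of finite-capacity links before sending a confidential message. The encoders have $T$ antennas in total, the legitimate receiver has $M$, and a passive eavesdropper has $N<T$. Each encoder's channel matrix to the legitimate receiver is known and has rank $M$. The eavesdropper's matrix is unknown to the encoders, is i.i.d. in time, and satisfies a bounded-density condition. Under these assumptions and mild moment conditions, we show that the secrecy capacity at power $P\ge4$ equals

$$\min\Big\{ML,\ \min_{\mathcal P}\frac{(T-N)L+C(\mathcal P)}{|\mathcal P|}\Big\},\qquad L=\tfrac12\log P,$$

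to within a constant that depends on neither the power nor the link capacities. Here $\mathcal P$ ranges over the partitions of the encoders, and $C(\mathcal P)$ is the capacity of the links between different blocks. We also determine the capacity-equivocation region to within $O(\log\log P)$. The inner bound uses the links only for noise keys, packed along forests. The outer bound holds for arbitrary nonlinear codes and interactive conferences, even when all encoders know the message. Without conferencing, it establishes the secure degrees of freedom that Mukherjee and Ulukus had proved optimal only among linear schemes.

**Index Terms.** Multiaccess channel, wiretap channel, conferencing, artificial noise, tree packing.

## I. Introduction

A wireless transmission can be protected by the channel itself, with no assumption on the computing power of an adversary. Wyner showed this for a degraded eavesdropper [1], and Csiszár and Körner found the trade-off between rate and equivocation for general discrete memoryless channels [2]. Later work identified two resources that help against a strong eavesdropper. One is a transmitter with several antennas [3]. The other is a second terminal that injects noise [4]–[6].

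Partial cooperation lies between these two. Willems introduced the multiaccess channel (MAC) whose encoders confer over finite-capacity links [7]. Awan, Zaidi and Vandendorpe added an eavesdropper to the case of one source and one helper [8], and Wiese and Boche studied a related model under strong secrecy [9]. The motivation in [8] is to understand what backbone connections among base stations contribute to security. The Gaussian upper bound given there for a general link does not depend on the link capacity, so it leaves this question open.

More is known at high power, in terms of secure degrees of freedom (s.d.o.f.). For $K$ unconnected single-antenna encoders, one message and single-antenna receivers, the s.d.o.f. is $(K-1)/K$ for almost all gains [10]. The encoders need not know the eavesdropper's gains to achieve it [11]. The same value is the sum s.d.o.f. of the MAC when those gains are unknown [12], by the aligned image sets method of Davoodi and Jafar [13]. Lee, Zhao and Khisti treated finite links from a source to two relays, or to several symmetric relays, again with single-antenna receivers [14]; see also [15].

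A multi-antenna eavesdropper is harder. Nafea and Yener solved the case of one unconnected helper and known gains [16]. For unknown fast-fading gains, Mukherjee and Ulukus considered two unconnected encoders and a receiver with $M$ antennas each [17]. They proved that the s.d.o.f. is $(2M-N)/2$ when $N\le M$. For $M<N<2M$ they proved this value optimal among linear schemes only. We are not aware of a matching converse for general codes, even in this case without a backbone.

In this work we allow any number of encoders, any backbone graph, and any number $N<T$ of eavesdropper antennas. Compared with [8], the eavesdropper's gains fade independently over time and are unknown to the encoders. We require each encoder's matrix to the legitimate receiver to have full row rank. For a single-antenna receiver, this only means that it hears every encoder.

***Contributions.*** Under these assumptions, stated precisely in Section II, we determine the secrecy capacity to within a constant and the capacity-equivocation region to within $O(\log\log P)$. The backbone enters through its partitions, as in the tree-packing theorem of Tutte and Nash-Williams [18], [19]. Up to a constant, its entire value comes from carrying randomness: giving the message to all encoders for free does not change the formula. We also find the secrecy capacity, to within a constant, when the message originates at a central processor without antennas.

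The main new step is in the converse. From an arbitrary code we extract a coarse description of the inputs, at a resolution that depends on time and on the transmitted codeword. This description reveals little more about the message than the eavesdropper learns. Below its resolution, secrecy forces the inputs to contain $N$ dimensions of noise. Conditioning on it also nearly preserves independence between encoders.

The starting estimate is the collision bound that underlies [13] and Kaufman's proof of the projection theorem [20]. The optimization over scales is related to the dimension profiles of [21]. The coding scheme combines aligned blind jamming [11] with null-space noise [22], a combination already used in [14]. We generate the null-space noise from cancelling pairwise keys, as in [23], and allocate the keys by Edmonds's theorem [24]. Tree packing plays a related role in secret key agreement [25].

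Section II describes the model. Section III bounds the capacity-equivocation region, and Section IV treats the secrecy capacity. Section V gives numerical examples, and Section VI concludes. The main proofs are in the appendices.

***Notations.*** Logarithms are to base 2, $X^n=(X_1,\dots,X_n)$, and $[x]^+=\max\{0,x\}$. Entropy and differential entropy are $H$ and $h$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and floors act coordinatewise. A *constant*, including one implied by $O(\cdot)$, depends only on $K,T,M,N$ and the laws of the channel matrices. It never depends on the power, the link capacities, the blocklength or the code.

## II. Channel Model and Definitions

Encoder $k\in\{1,\dots,K\}$ has $t_k$ antennas, and $T=\sum_k t_k$. At time $i$ it sends $X_{k,i}\in\mathbb R^{t_k}$. Let $X_i\in\mathbb R^T$ be the stacked input. The legitimate receiver and the eavesdropper observe

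$$Y_i=\sum_{k=1}^K A_{k,i}X_{k,i}+\Omega_{1,i}\in\mathbb R^M,\qquad Z_i=B_iX_i+\Omega_{2,i}\in\mathbb R^N, \tag{1}$$

where $1\le N<T$ and the noises are i.i.d. standard Gaussian vectors. The two noise sequences, the sequence $A_i=(A_{1,i},\dots,A_{K,i})$ and the sequence $B_i$ are mutually independent. The inputs satisfy $\sum_i\mathbb E\|X_{k,i}\|^2\le nP$ for every $k$. We take $P\ge4$ and write $L=\frac12\log P$.

The following assumptions hold throughout.

**(A)** The $A_i$ are i.i.d., possibly constant, and known to all terminals in advance. Each $A_{k,i}$ has rank $M$. If $\kappa_i\ge1$ is the least number such that the $M$ singular values of every $A_{k,i}$ lie in $[1/\kappa_i,\kappa_i]$, then $\mathbb E\log\kappa_i<\infty$.

**(B)** The $B_i$ are i.i.d., known to the eavesdropper and unknown to the encoders, with $\mathbb E\log(1+\|B_i\|)<\infty$. There is a $\beta\ge1$ with the following property. Conditioned on any values of the preceding rows, the inner product of a row of $B_i$ with any unit vector has a density bounded by $\beta$.

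Assumption (B) holds for independent Gaussian entries with arbitrary means and positive variances. It therefore covers fixed eavesdropper gains with an arbitrarily small i.i.d. Gaussian perturbation, although the constants depend on its size. It does not cover exactly constant gains.

The *backbone* is a graph on the encoders with link set $\mathcal E$. Link $e$ is noiseless, is not overheard, and has capacity $C_e\ge0$. For a partition $\mathcal P$ of the encoders into $|\mathcal P|$ nonempty blocks, $C(\mathcal P)$ is the total capacity of the links joining different blocks. The partition with one block is included.

**Definition 1.** In a $(2^{nR},n)$ code, Encoder 1 has a message $W$ uniform on $\{1,\dots,\lceil2^{nR}\rceil\}$, and the encoders have independent private randomness. They first hold a conference, which is a fixed finite sequence of transmissions over links, in either direction. Each transmitted symbol lies in a finite alphabet and is a function of what its sender knows at that point. The logarithms of the alphabet sizes used on link $e$ sum to at most $nC_e$. Each encoder then computes $X_k^n$ from what it knows, and the receiver computes $\hat W$ from $(Y^n,A^n)$.

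**Definition 2.** A pair $(R,R_e)$ with $0\le R_e\le R$ is achievable if some sequence of $(2^{nR},n)$ codes satisfies

$$\Pr\{\hat W\ne W\}\to0,\qquad \liminf_{n\to\infty}\tfrac1nH(W|Z^n,A^n,B^n)\ge R_e .$$

The secrecy capacity $C_s$ is the supremum of the rates $R$ for which $(R,R)$ is achievable.

## III. Capacity-Equivocation Region

Let $\mathcal R$ be the set of pairs $0\le R_e\le R$ for which there exist $s\in[0,L]$ and $r\in[0,Ms]$ such that

$$\begin{aligned}
R&\le M(L-s)+r,\\
R_e&\le r,\\
R_e&\le\big[(T-N)s+C(\mathcal P)-(|\mathcal P|-1)r\big]^+\quad\text{for every }\mathcal P.
\end{aligned}\tag{2}$$

One may view each input as having $L$ binary levels above the noise. Then $s$ is the number of levels that the encoders try to protect, and $r$ is the message rate on those levels.

### A. Outer Bound

**Theorem 1.** *Under (A) and (B), there is a constant $c$ with the following property. For every achievable $(R,R_e)$ and every $\varepsilon\in(0,1]$, there exist $s\in[0,L]$ and $r\in[0,Ms]$ such that, with $\Delta=\varepsilon(L-s)+c\log(2/\varepsilon)$,*

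$$R\le M(L-s)+r+c, \tag{3}$$

$$R_e\le r+2\Delta, \tag{4}$$

$$R_e\le (T-N)s+C(\mathcal P)-(|\mathcal P|-1)r+(|\mathcal P|+2)\Delta\quad\text{for every }\mathcal P. \tag{5}$$

*This remains true if $W$ is given to all encoders before the conference.*

*Proof:* See Appendix II.

**Remark 1.** The error term $\varepsilon(L-s)$ is proportional to the number of unprotected levels. Those levels already cost secrecy rate, so a fixed $\varepsilon$ will suffice for the secrecy capacity. This is why our gap is bounded, whereas aligned image set arguments usually leave an $o(\log P)$ term.

### B. Inner Bound

**Theorem 2.** *Under (A) and (B), there is a constant $c$ such that $([R-c]^+,[R_e-c]^+)$ is achievable for every $(R,R_e)\in\mathcal R$. The links need only carry independent uniform keys, in arbitrarily prescribed directions.*

*Outline of Proof:* Each signal level operates in a jamming mode or a forest mode. In the jamming mode, every antenna sends private noise, and these signals add up on the same level at the legitimate receiver. In a forest mode, Encoder 1 sends data and each link of a forest carries a key. One endpoint adds the key to its signal and the other subtracts it. The keys cancel at the legitimate receiver but not at the eavesdropper.

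We stack the modes so that surplus noise on upper levels covers a shortage on lower levels. A packing of forests within the link capacities then gives (2). The details are in Appendix III.

**Corollary 1.** *Under (A) and (B), the capacity-equivocation region and $\mathcal R$ agree to within $O(\log\log P)$ in each coordinate, uniformly in the link capacities.*

*Proof:* Use Theorem 2, and Theorem 1 with $\varepsilon=1/L$. ∎

## IV. Secrecy Capacity

### A. Upper and Lower Bounds

**Theorem 3.** *Under (A) and (B), $|C_s-C^*|$ is at most a constant, where*

$$C^*=\min\Big\{ML,\ \min_{\mathcal P}\frac{(T-N)L+C(\mathcal P)}{|\mathcal P|}\Big\}. \tag{6}$$

*The same holds if $W$ is given to all encoders.*

*Proof:* ***Upper bound.*** Apply Theorem 1 with $R_e=R$ and $\varepsilon=1/(3K)$. Since $r\le Ms$, (3) gives $R\le ML+c$. Let $p=|\mathcal P|$, and add $p-1$ times (4) to (5):

$$pR\le(T-N)s+C(\mathcal P)+3p\varepsilon(L-s)+O(1).$$

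Since $3p\varepsilon\le1\le T-N$, the right side is at most $(T-N)L+C(\mathcal P)+O(1)$.

***Lower bound.*** The choice $s=L$, $r=C^*$ shows that $(C^*,C^*)\in\mathcal R$. Apply Theorem 2. ∎

**Remark 2.** Suppose that every encoder has its own message, as in [7], and that the messages must be jointly secret. The upper bound applies to the sum rate, because it allows all encoders to know all messages. Any encoder can play the role of Encoder 1 in the lower bound. By time-sharing, the secrecy capacity region is the simplex $\sum_kR_k\le C^*$ to within a constant.

**Remark 3.** Formula (6) can fail if the encoders know the eavesdropper's gains. For $K=2$, $t_1=t_2=M=2$, $N=3$ and no link, the s.d.o.f. with known generic gains is 1 [16], while (6) gives $1/2$.

### B. Analysis of Some Extreme Cases

*1) No conferencing.* If all $C_e=0$, then

$$C_s=\min\Big\{M,\frac{T-N}{K}\Big\}L+O(1). \tag{7}$$

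For $K=2$ and $t_1=t_2=M$, the s.d.o.f. is $(2M-N)/2$ for every $1\le N<2M$. By Remark 2, so is the sum s.d.o.f. of the MAC. Under (A) and (B), this removes the restriction to linear schemes in [17].

*2) Full cooperation.* If the backbone is connected and its links are large, then $C^*=\min\{M,T-N\}L$. When $T-N\le M$, formula (6) reaches this value exactly when

$$C(\mathcal P)\ge(|\mathcal P|-1)(T-N)L\quad\text{for every }\mathcal P.$$

By [18], [19], this says that the backbone admits a fractional packing of spanning trees of total weight $(T-N)L$.

*3) Conferencing of the message only.* The conference in [8] is defined as a function of $W$, although the coding scheme there also sends binning randomness over the link. In our setting this distinction decides whether the backbone is useful.

**Corollary 2.** *Under (A) and (B), if every conference symbol must be a deterministic function of $(W,A^n)$, then the secrecy capacity is given by (7), whatever the link capacities.*

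*Proof:* Such a conference can be simulated without links when all encoders know $W$. Theorem 3 with all $C_e=0$ gives both bounds. ∎

*4) One source and one helper.* In the configuration of [8], we have $K=T=2$ and $M=N=1$. Then

$$C_s=\min\{L,(L+C_{12})/2\}+O(1),$$

and $\mathcal R$ is described by $0\le R_e\le R\le L$ and $R+R_e\le L+C_{12}$.

### C. Message at a Central Processor

Now add a node 0 to the backbone. It holds the message, has private randomness and takes part in the conference, but has no antennas. Let $C_0$ be the total capacity of its links.

**Theorem 4.** *Under (A) and (B), the secrecy capacity of this network is within a constant of*

$$\min\Big\{ML,\ C_0,\ \min_{\mathcal P}\frac{(T-N)L+C(\mathcal P)}{|\mathcal P|}\Big\}, \tag{8}$$

*where $\mathcal P$ ranges over the partitions of $\{0,1,\dots,K\}$.*

*Proof:* See Appendix IV.

**Remark 4.** Take two single-antenna encoders joined only to node 0, with capacities $\alpha_1L\ge\alpha_2L$, and let $M=N=1$. Then (8) gives the s.d.o.f.

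$$\min\Big\{1,\ \alpha_1+\alpha_2,\ \frac{1+\alpha_2}2,\ \frac{1+\alpha_1+\alpha_2}3\Big\},$$

which is the result of [14] for unknown eavesdropper gains.

## V. Numerical Results

Consider six single-antenna encoders and a single-antenna legitimate receiver. We divide a total backbone capacity of $3L$ equally among the links of several graphs. The table lists the s.d.o.f. $C^*/L$.

| Backbone | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N=5$ |
|---|---|---|---|---|---|
| No links (reference) | 5/6 | 2/3 | 1/2 | 1/3 | 1/6 |
| One link | 1 | 4/5 | 3/5 | 2/5 | 1/5 |
| One triangle | 1 | 1 | 3/4 | 1/2 | 1/4 |
| Three disjoint links | 1 | 1 | 1 | 2/3 | 1/3 |
| Two disjoint triangles | 1 | 1 | 1 | 5/6 | 1/2 |
| Ring or star | 1 | 1 | 1 | 5/6 | 2/3 |

Against one eavesdropper antenna, only the total capacity matters in this example. Against five, the placement of the same capacity changes the s.d.o.f. by a factor of more than three.

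Formula (6) also gives a design rule. To obtain $C^*\ge r$, where $r\le\min\{M,T-N\}L$, the partition into singletons requires a total capacity of at least $[Kr-(T-N)L]^+$. By (23) below, this amount suffices. One fills the links of any spanning tree up to capacity $r$, one after another, until that total is reached.

## VI. Conclusion

We considered conferencing encoders with full-row-rank channels to the legitimate receiver, facing an unknown fast-fading eavesdropper with fewer antennas than the encoders have together. For every backbone graph, we found the secrecy capacity to within a constant and the capacity-equivocation region to within $O(\log\log P)$. To this accuracy, an optimal use of the backbone is to distribute pairwise keys along forests, which can be done before the message exists.

The constants depend on the channel statistics, so the results do not describe path-loss differences that grow with $P$. Slow fading, and encoders whose matrices have rank below $M$, are also not covered.

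## Appendix I: Preliminaries

The achievable region grows with $P$. Lowering $L$ to $L'$ changes (6), (8) and $\mathcal R$ by $O(L-L')$. For $\mathcal R$, this is seen by replacing $(s,r)$ with $s'=\min\{s,L'\}$ and $r'=\min\{r,Ms'\}$. The same substitution applies to (3)–(5). We may therefore assume that $P=4^L$ with $L$ a positive multiple of $T!$, rounding up for outer bounds and down for inner bounds. If rounding down gives zero, the inner bounds are trivial.

**In all appendices, every entropy and mutual information is conditioned on $A^n$.** Constructions are made separately for each value of $A^n$, and expectations include the average over it.

Let $Q_{k,i}$ be the square matrix consisting of the rows of $A_{k,i}$ followed by an orthonormal basis of its kernel. Let $Q_i$ be block diagonal with these blocks, so that $\|Q_i\|,\|Q_i^{-1}\|\le\kappa_i$. Put $U_i=Q_iX_i$. Call the first $M$ coordinates of each encoder *visible*, and let $\Lambda:\mathbb R^T\to\mathbb R^M$ add the visible parts of the $K$ encoders. Then

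$$Y_i=\Lambda U_i+\Omega_{1,i},\qquad Z_i=B_iQ_i^{-1}U_i+\Omega_{2,i}. \tag{9}$$

**Lemma 1.** *Let $V\in\mathbb R^d$ be random, with $d\le T$. Let $a\ge1$ and $v_0\in\mathbb R^d$ be functions of a random variable $\omega$. Then*

$$h(V|\omega)\le d\,\mathbb E\log a+(d+1)\,\mathbb E\log\big(1+\|V-v_0\|/a\big)+O(1).$$

*If $V\in\mathbb Z^d$, the same bound holds for $H(V|\omega)$.*

*Proof:* Bound the entropy by the cross-entropy with the density proportional to $a^{-d}(1+\|v-v_0\|/a)^{-d-1}$. In the integer case, first add an independent vector uniform on $[0,1)^d$. ∎

Define $g(u)=\max\{1,\|u\|_\infty\}^{-N}$.

**Lemma 2.** *Given $A^n$, let $U^n$ be independent of $(B^n,\Omega_2^n)$. Let $\mathbb E'$ denote the average over a conditionally independent copy $U'^n$. Then*

$$h(Z^n|B^n)\ge-\mathbb E\log\mathbb E'\prod_{i=1}^n g(U_i-U_i')-O(n).$$

*Proof:* Let $\varphi\le1$ be the standard Gaussian density on $\mathbb R^N$. The conditional density of $Z^n$, evaluated at $Z^n$, is

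$$\mathbb E'\prod_i\varphi\big(B_iQ_i^{-1}(U_i-U_i')+\Omega_{2,i}\big).$$

Fix $(A^n,U^n)$, and use Jensen's inequality to move the average over $(B^n,\Omega_2^n)$ inside the logarithm. For fixed $U'^n$, this average factors over $i$.

By (B), for $u\ne0$ the vector $B_iQ_i^{-1}u+\Omega_{2,i}$ has a density bounded by $(\beta\kappa_i/\|u\|)^N$. Since $\int\varphi=1$, the $i$th factor, with $u=U_i-U_i'$, is at most

$$\min\{1,(\beta\kappa_i/\|u\|)^N\}\le(\beta\kappa_i)^Ng(u).$$

Finally, $\sum_i\mathbb E\log(\beta\kappa_i)=O(n)$. ∎

## Appendix II: Proof of Theorem 1

Let all encoders know $W$. Fix a code in an achieving sequence, with $n$ so large that the vanishing terms in Fano's inequality and in Definition 2 are at most one bit per channel use. Write

$$U=U^n,\qquad \bar U=\lfloor U\rfloor,\qquad \bar Y=(\Lambda\bar U_i)_{i\le n}.$$

Implied constants do not depend on $\varepsilon$.

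***The coarse description.*** For $u\in\mathbb R^T$, put $[u]_j=\lfloor2^{-j}u\rfloor$ for $0\le j<L$, and $[u]_L=0$. For $\mathbf j\in\{0,\dots,L\}^n$, put

$$[U]_{\mathbf j}=([U_i]_{j_i})_{i\le n},\qquad |\mathbf j|=\sum_ij_i.$$

Each $[U]_{\mathbf j}$ is a function of $\bar U$.

**Lemma 3.** *There is a function $J\in\{0,\dots,L\}^n$ of $(\bar U,A^n)$ such that, with*

$$S=(J,[U]_J),\qquad s=\mathbb E|J|/n,\qquad \delta=\varepsilon(L-s)+\log(2/\varepsilon),$$

*we have*

$$H(J)\le n\delta,\qquad h(Z^n|B^n)\ge H(S)+nNs-2n\delta-O(n). \tag{10}$$

*Proof:* For all $u,u'\in\mathbb R^T$,

$$g(u-u')\le2^N\sum_{j=0}^L2^{-Nj}\,\mathbf 1\big\{\|[u]_j-[u']_j\|_\infty\le1\big\}. \tag{11}$$

To see this, take the least $j$ whose indicator equals one. It exists because $j=L$ qualifies. If $j=0$, the claim is clear. Otherwise the floors at level $j-1$ differ by at least two in some coordinate. Then $\|u-u'\|_\infty>2^{j-1}$, and the $j$th term suffices.

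For $z\in\mathbb Z^{nT}$, define

$$q_{\mathbf j}(z)=\Pr\big\{\|[U']_{\mathbf j}-z\|_\infty\le1\ \big|\ A^n\big\},\qquad w(\mathbf j)=(\varepsilon/2)^n\,2^{-\varepsilon(nL-|\mathbf j|)}.$$

Then $\sum_zq_{\mathbf j}(z)=3^{nT}$. Also $\sum_{\mathbf j}w(\mathbf j)\le1$, because $1-2^{-\varepsilon}\ge\varepsilon/2$.

Let $J$ maximize $2^{-N|\mathbf j|}q_{\mathbf j}([U]_{\mathbf j})/w(\mathbf j)$, with ties broken in a fixed order. Write $q=q_J([U]_J)$. By definition, $-\mathbb E\log w(J)=n\delta$. The cross-entropy bound with the subprobabilities $w(\mathbf j)$ and $3^{-nT}w(\mathbf j)q_{\mathbf j}(z)$ gives

$$H(J)\le n\delta,\qquad H(S)\le-\mathbb E\log q+n\delta+nT\log3. \tag{12}$$

Multiplying (11) over time and using the maximality of $J$, we obtain

$$\mathbb E'\prod_ig(U_i-U_i')\le2^{nN}\sum_{\mathbf j}2^{-N|\mathbf j|}q_{\mathbf j}([U]_{\mathbf j})\le2^{nN}\,\frac{2^{-N|J|}\,q}{w(J)}.$$

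Lemma 2 now gives $h(Z^n|B^n)\ge-\mathbb E\log q+nNs-n\delta-O(n)$. Together with (12), this proves (10). ∎

***Entropy estimates.*** The point $2^{J_i}[U_i]_{J_i}$ is a function of $S$, and

$$\big\|U_i-2^{J_i}[U_i]_{J_i}\big\|_\infty\le2^{J_i}\big(1+2^{-L}\|U_i\|\big).$$

Since $\|U_i\|\le\kappa_i\|X_i\|$, the power constraint and Jensen's inequality give

$$\sum_i\mathbb E\log(1+2^{-L}\|U_i\|)=O(n).$$

Apply Lemma 1 at each time with scale $2^{J_i}$, using the moment conditions in (A) and (B). We obtain

$$h(Z^n|B^n,S)\le nNs+O(n),\qquad H(\bar Y|S)\le nMs+O(n). \tag{13}$$

In the same way, any $d$ of the $T$ coordinate sequences of $\bar U$ have entropy at most $nds+O(n)$ given $S$. With scales $2^L$ and 1, Lemma 1 gives

$$H(\bar Y)\le nML+O(n),\quad h(Y^n|\bar Y)\le O(n),\quad h(Z^n|B^n,\bar U)\le O(n). \tag{14}$$

Define

$$\mu=\tfrac1nI(W;S),\quad \nu=\tfrac1nH(\bar U|W,S),\quad \eta=\tfrac1nH(\bar Y|W,S),\quad r=[Ms-\eta]^+.$$

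Then $0\le r\le Ms$, and (13) implies $\eta=Ms-r+O(1)$.

***Bounds on the transmission rate.*** By Fano's inequality and (14),

$$nR\le I(W;\bar Y)+h(Y^n|\bar Y)-h(\Omega_1^n)+O(n)\le I(W;\bar Y)+O(n).$$

We use the two bounds

$$I(W;\bar Y)\le H(\bar Y)-H(\bar Y|W,S),$$

$$I(W;\bar Y)\le I(W;S)+H(\bar Y|S)-H(\bar Y|W,S).$$

With (13) and (14), they yield

$$R\le M(L-s)+r+O(1),\qquad R\le\mu+r+O(1). \tag{15}$$

The first inequality is (3).

***Bounds on the equivocation rate.*** By (13), $h(Z^n|B^n,W,S)\le nNs+O(n)$. By (14), also

$$h(Z^n|B^n,W,S)\le H(\bar U|W,S)+h(Z^n|B^n,\bar U)\le n\nu+O(n).$$

Hence

$$h(Z^n|B^n,W)\le H(S|W)+n\min\{Ns,\nu\}+O(n).$$

Subtracting this from (10) gives

$$\tfrac1nI(W;Z^n|B^n)\ge\mu+[Ns-\nu]^+-2\delta-O(1).$$

The equivocation equals $H(W)-I(W;Z^n|B^n)$. The second inequality in (15) therefore gives

$$R_e\le r-[Ns-\nu]^++2\delta+O(1). \tag{16}$$

This proves (4). To prove (5), we bound $\nu$.

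***The partition bound.*** Fix a partition $\mathcal P$ with $p$ blocks. Let $G$ collect the conference symbols on links between different blocks, and put

$$\gamma=\tfrac1nH(G|W)\le C(\mathcal P).$$

Fix $(W,A^n)$. The transcript $G$ takes a given value exactly when every block, fed the incoming symbols of that value, produces its outgoing symbols. This event is a product of events on the private randomness of the blocks. So the inputs of different blocks are independent given $(W,G)$.

For a block $b$, let $\bar U_b$ be its part of $\bar U$ and let $\bar U_{-b}$ be the rest. Put $\sigma=(W,G,S)$. We claim that

$$I(\bar U_b;\bar U_{-b}|\sigma)\le H(J)\le n\delta. \tag{17}$$

For a deterministic $\mathbf j$, the quantization $[U]_{\mathbf j}$ acts separately on each encoder. Thus the law $P_{\mathbf j}$ of $\bar U$ given $(W,G,[U]_{\mathbf j})$ is a product law across $\bar U_b$ and $\bar U_{-b}$. Put

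$$\theta_{\mathbf j}=\Pr\{J=\mathbf j\mid W,G,[U]_{\mathbf j},A^n\}.$$

On the event $J=\mathbf j$, the law of $\bar U$ given $\sigma$ is $P_{\mathbf j}$ conditioned on a set of probability $\theta_{\mathbf j}$. Its divergence from $P_{\mathbf j}$ is therefore $\log(1/\theta_{\mathbf j})$. Mutual information is at most the divergence from any product law, so

$$I(\bar U_b;\bar U_{-b}|\sigma)\le\sum_{\mathbf j}\mathbb E\Big[\mathbf 1\{J=\mathbf j\}\log\frac1{\theta_{\mathbf j}}\Big]=\sum_{\mathbf j}\mathbb E\Big[\theta_{\mathbf j}\log\frac1{\theta_{\mathbf j}}\Big]\le H(J).$$

The last step uses the concavity of $x\log(1/x)$. This proves (17).

Let $\bar Y_b$ be the contribution of block $b$ to the sum $\bar Y$. By (17),

$$H(\bar Y_b|\sigma)\le H(\bar Y_b|\sigma,\bar U_{-b})+n\delta=H(\bar Y|\sigma,\bar U_{-b})+n\delta\le n(\eta+\delta).$$

Suppose that block $b$ has $T_b$ antennas. Then $\bar U_b$ is determined by $\bar Y_b$ and $T_b-M$ of its coordinate sequences, namely all except the visible ones of one encoder. Hence

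$$H(\bar U_b|\sigma)\le n(\eta+\delta)+n(T_b-M)s+O(n).$$

Since $n\nu\le H(G|W)+\sum_bH(\bar U_b|\sigma)$ and $\eta=Ms-r+O(1)$, we get

$$\nu\le\gamma+Ts-pr+p\delta+O(1). \tag{18}$$

Substituting into (16) gives

$$R_e\le(T-N)s+\gamma-(p-1)r+(p+2)\delta+O(1). \tag{19}$$

The numbers $s$ and $r$ do not depend on $\mathcal P$, and $\gamma\le C(\mathcal P)$. This proves (5). ∎

## Appendix III: Proof of Theorem 2

We use the following form of the wiretap coding theorem [2]. Consider a memoryless channel with finite input $V$, legitimate output $\tilde Y$ and eavesdropper output $\tilde Z$. For any input law, all pairs with

$$0\le R_e\le R\le I(V;\tilde Y),\qquad R_e\le[I(V;\tilde Y)-I(V;\tilde Z)]^+ \tag{20}$$

are achievable. Continuous outputs are covered by the usual quantization argument. For us, $\tilde Y=(Y,A)$ and $\tilde Z=(Z,A,B)$. All noise digits below are drawn afresh at each time, so the induced channel is memoryless. We drop the time index.

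***Modes.*** A *digit of length $\ell$* is uniform on $\{0,\dots,2^\ell-1\}$, and distinct digits are independent. A *layer of length $\ell$* is a vector in $\mathbb Z^T$ formed from such digits in one of the following modes.

1. *Jamming mode.* Every coordinate is a private noise digit.
2. *Forest mode $F$*, where $F\subseteq\mathcal E$ is a forest, possibly empty. Encoder 1 puts $M$ data digits on its visible coordinates. Each link of $F$ carries a key of $M$ noise digits. One endpoint adds the key to its visible coordinates and the other subtracts it. Every coordinate that is not visible is a private noise digit.

The number of noise digits in the two cases is

$$\rho_{\rm jam}=T,\qquad \rho_F=T-KM+M|F|.$$

The noise part of a layer is $D\xi$, where $\xi$ lists its $\rho$ noise digits and $D$ belongs to a finite set of integer matrices. Each $D$ has full column rank, because the signed incidence vectors of a forest are linearly independent. In a forest mode, $\Lambda D=0$.

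***Basic schemes.*** We use two kinds of signal $\Xi\in\mathbb Z^T$.

- A *one-layer scheme* takes $\Xi$ to be a layer of length $L$.
- A *two-layer scheme* uses two modes with $\rho_1>N>\rho_2$. It takes $\Xi=2^{\ell_2}\Xi^{(1)}+\Xi^{(2)}$, where $\Xi^{(m)}$ is a layer of length $\ell_m$ in mode $m$, and

$$\ell_1+\ell_2=L,\qquad\rho_1\ell_1+\rho_2\ell_2=NL.$$

The lengths are integers because $T!$ divides $L$, and each is at least $L/T$. In both kinds of scheme, $\|\Xi\|_\infty\le K2^L$. The encoders send $U=\Xi/a$ with $a=K\sqrt T\kappa$. Then $\|X\|\le2^L$, so the power constraints hold.

Let $V$ collect the data digits, and let $\ell_d$ be the total length of the forest layers.

**Lemma 4.** *Every basic scheme satisfies*

$$I(V;Y)\ge M\ell_d-O(1). \tag{21}$$

*Moreover,*

$$I(V;Z|B)\le\begin{cases}[N-\rho]^+L+O(1)&\text{for a one-layer scheme},\\ O(1)&\text{for a two-layer scheme}.\end{cases} \tag{22}$$

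*Proof:* **a) Legitimate receiver.** Lemma 1 with centre $aY$ and scale $a$ gives $H(\Lambda\Xi|Y)\le O(1)$.

Condition on all digits except the data digits and Encoder 1's visible jamming digits. Then $\Lambda\Xi$ is a translate of a uniform vector on $\{0,\dots,2^L-1\}^M$. Hence $H(\Lambda\Xi)\ge ML$.

There is at most one jamming layer. Given $V$, the vector $\Lambda\Xi$ is determined by the sum of the $K$ visible digit vectors in that layer. Hence $H(\Lambda\Xi|V)\le M(L-\ell_d+\log K)$. Now (21) follows from

$$I(V;Y)\ge I(V;\Lambda\Xi)-H(\Lambda\Xi|Y).$$

For the eavesdropper, Lemma 1 gives $h(Z|B)\le NL+O(1)$. It remains to bound $h(Z|B,V)$ from below.

**b) One layer.** Let $m=\min\{\rho,N\}$. We show that $h(Z|B,V)\ge mL-O(1)$, which is clear if $m=0$.

Keep $m$ noise digits $\xi$ and condition on the others. Keep only the first $m$ eavesdropper antennas. After a known shift, they observe $\Gamma\xi+\Omega$, where $\Omega$ is standard Gaussian and $\Gamma$ is square. The $j$th row of $\Gamma$ is $b_j\Phi$, where $b_j$ is the $j$th row of $B$. Here $\Phi=Q^{-1}D'/a$, and $D'$ consists of $m$ columns of $D$. The singular values of $\Phi$ lie between $c'\kappa^{-2}$ and $O(1)$, for a constant $c'>0$.

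The number $|\det\Gamma|$ is the product of the distances of each row from the span of the preceding rows. The $j$th distance is at least $|b_j\Phi v|$, where $v$ is a unit vector orthogonal to those rows and chosen as a function of them. Given $A$ and $b_1,\dots,b_{j-1}$, the variable $b_j\Phi v$ has density at most $\beta\kappa^2/c'$. A real variable with density at most $f$ has expected logarithmic modulus at least $-\log f-O(1)$. Therefore

$$\mathbb E\log|\det\Gamma|\ge-O(1).$$

Let $u$ be independent and uniform on $[0,1)^m$. By data processing and Lemma 1,

$$\begin{aligned}
h(Z|B,V)-h(\Omega_2)&\ge I(\xi;\Gamma\xi+\Omega\,|\,B)\\
&\ge h(\Gamma(\xi+u)+\Omega\,|\,B)-h(\Gamma u+\Omega\,|\,B)\\
&\ge mL+\mathbb E\log|\det\Gamma|-O(1).
\end{aligned}$$

This proves the first case of (22).

**c) Two layers.** The noise part of $\Xi$ is $\Xi_0=2^{\ell_2}D_1\xi_1+D_2\xi_2$. Since $D_m$ has full column rank, a cube of half-side $t\ge1$ contains $D_m\xi$ for only $O(t^{\rho_m})$ integer vectors $\xi$.

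Consider a cube of half-side $2^j$. If $\ell_2\le j\le L$, conditioning on $\xi_2$ shows that $\Xi_0$ lies in it with probability $O(2^{-\rho_1(L-j)})$.

If $j<\ell_2$, only $O(1)$ values of $\xi_1$ can put $\Xi_0$ in the cube, because $\|D_2\xi_2\|_\infty\le K2^{\ell_2}$. The probability is then

$$O\big(2^{-\rho_1\ell_1-\rho_2(\ell_2-j)}\big)=O\big(2^{-NL+\rho_2j}\big).$$

Now use the pointwise bound

$$g(u)\le2^{-NL}+2^N\sum_{j=0}^L2^{-Nj}\mathbf 1\{\|u\|_\infty\le2^j\}.$$

For an independent copy $\Xi_0'$, it gives

$$\mathbb Eg(\Xi_0-\Xi_0')\le O(2^{-NL})\Big(1+\sum_{j<\ell_2}2^{-(N-\rho_2)j}+\sum_{j=\ell_2}^L2^{-(\rho_1-N)(L-j)}\Big).$$

Both sums are at most 2. Also $g(u/a)\le a^Ng(u)$. Given $V$, the data only shift $Z$. Lemma 2 with $n=1$, applied to $\Xi_0/a$, and Jensen's inequality therefore give $h(Z|B,V)\ge NL-O(1)$. ∎

***Packing the forests.*** Fix $(R,R_e)\in\mathcal R$ and the corresponding $(s,r)$. Let $\mathcal F$ be the convex hull of the indicator vectors of the forests. Write $x(\mathcal E)=\sum_ex_e$.

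By Edmonds's theorem [24], $r\mathcal F$ is the polymatroid with rank function $r\operatorname{rk}$, where $\operatorname{rk}(\mathcal E')$ is $K$ minus the number of components of the spanning subgraph with link set $\mathcal E'$. Every coordinatewise maximal $x\in r\mathcal F$ subject to $x_e\le C_e$ satisfies

$$\begin{aligned}
x(\mathcal E)&=\min_{\mathcal E'\subseteq\mathcal E}\Big\{r\operatorname{rk}(\mathcal E')+\sum_{e\notin\mathcal E'}C_e\Big\}\\
&=\min_{\mathcal P}\big\{r(K-|\mathcal P|)+C(\mathcal P)\big\}.
\end{aligned}\tag{23}$$

For the second equality, pass from $\mathcal E'$ to its components, and from $\mathcal P$ to the links inside its blocks.

Choose such an $x$. Write $x=ML\sum_F\pi_F\mathbf 1_F$, with $\pi_F\ge0$ and $\sum_F\pi_F=r/(ML)$. Give the jamming mode the weight $s/L-r/(ML)\ge0$. The weights $\pi_\tau$ of all modes sum to $s/L$, and

$$L\sum_\tau\pi_\tau\rho_\tau=Ts-Kr+x(\mathcal E)=\min_{\mathcal P}\big\{Ts-|\mathcal P|r+C(\mathcal P)\big\}. \tag{24}$$

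***Time-sharing.*** Running a basic scheme for a fraction $\alpha$ of the time uses weight $\alpha\ell/L$ of the mode of each layer of length $\ell$.

Suppose that a mode with $\rho>N$ and a mode with $\rho<N$ both have weight left. Run their two-layer scheme until one of the two weights is exhausted, and repeat. After finitely many steps, the remaining modes all have $\rho\ge N$ or all have $\rho\le N$. Run these as one-layer schemes.

This occupies a fraction $s/L$ of the time. Link $e$ carries $ML\sum_{F\ni e}\pi_F=x_e\le C_e$ key bits per channel use. During the remaining time, run the one-layer scheme with $F=\emptyset$, which uses no link, and claim no equivocation from it. Use an independent wiretap code in each time segment.

***Equivocation computation.*** By (20) and (21), the total rate can be as large as $M(L-s)+r-O(1)$. The first fraction $s/L$ of the time contributes at least $r-O(1)$.

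Each two-layer scheme contributes zero to $\sum_\tau\pi_\tau(N-\rho_\tau)$, and the remaining contributions have a common sign. By (22), the time-weighted sum of $I(V;Z|B)$ over the first fraction is thus at most

$$\Big[Ns-L\sum_\tau\pi_\tau\rho_\tau\Big]^++O(1).$$

With (24), the equivocation rate can be as large as

$$\min\Big\{r,\ \min_{\mathcal P}\big[(T-N)s+C(\mathcal P)-(|\mathcal P|-1)r\big]\Big\}-O(1).$$

Smaller pairs with $0\le R_e\le R$ are obtained by choosing smaller pairs in (20). This completes the proof of Theorem 2. ∎

## Appendix IV: Proof of Theorem 4

***Upper bound.*** The argument of Appendix II applies to this network, with node 0 contributing no input coordinates. It gives $R\le ML+O(1)$. It also gives (19), with $p$ equal to the number of blocks that contain an encoder. As in the proof of Theorem 3, an achievable secrecy rate satisfies

$$pR\le(T-N)L+\gamma+O(1),\qquad\gamma=\tfrac1nH(G|W). \tag{25}$$

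If node 0 shares its block with an encoder, then $p=|\mathcal P|$ and $\gamma\le C(\mathcal P)$. This is the required bound.

If $\{0\}$ is a block, then $p=|\mathcal P|-1$. Regard $W$ as private data of that block. The product-event argument shows that the channel inputs are independent of $W$ given $G$. Fano's inequality gives $I(W;G)\ge nR-o(n)$, so

$$\gamma\le C(\mathcal P)-R+o(1).$$

Now (25) again gives the required bound. Taking the two blocks $\{0\}$ and $\{1,\dots,K\}$, and using $\gamma\ge0$, also gives $R\le C_0$.

***Lower bound.*** Let $r>0$ be the value of (8), and take $s=L$. Work with forests on all $K+1$ nodes. Since $r\le C_0$, there is a nonnegative vector of total weight $r$ on the links at node 0 that respects their capacities. It lies in $r\mathcal F$. Extend it to a maximal $x\in r\mathcal F$ with $x_e\le C_e$. By (23),

$$x(\mathcal E)=\min_{\mathcal P}\big\{r(K+1-|\mathcal P|)+C(\mathcal P)\big\}.$$

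Among the probability distributions on forests with mean $x/r$, choose one that minimizes the probability that node 0 is isolated. This probability is zero. Otherwise, since the mean degree of node 0 is at least one, some forest in the support has at least two links at node 0. Moving one of them to a forest in which node 0 is isolated creates no cycle. Doing so on a small equal mass of the two forests preserves the mean and lowers the probability, a contradiction.

For each forest $F$ in the support, choose a neighbour $k_0$ of node 0 in $F$. Node 0 draws a key for each of its other neighbours in $F$ and sends it to that neighbour. To $k_0$ it sends the data vector minus the sum of these keys. Each neighbour adds what it receives to its visible coordinates. The other links and coordinates operate as before.

The resulting layer is the forest mode obtained by contracting the link $\{0,k_0\}$, with the data placed at $k_0$. The contracted forest has $|F|-1$ edges. Lemma 4 still applies, since its proof does not depend on which encoder adds the data. With the weights of Appendix III,

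$$L\sum_\tau\pi_\tau\rho_\tau=TL-Kr+x(\mathcal E)-r=\min_{\mathcal P}\big\{TL-|\mathcal P|r+C(\mathcal P)\big\}\ge NL.$$

The time-sharing argument therefore gives secrecy rate $r-O(1)$.

It remains to check the link loads. In a layer of length $\ell\ge L/T$, the link to $k_0$ carries at most $M(\ell+\log K)$ bits in place of $M\ell$. So no capacity is exceeded by more than the factor $1+T(\log K)/L$. Run the scheme for the reciprocal fraction of the time, and remain silent otherwise. This meets every link constraint and costs at most $MT\log K$ in rate. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

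[4] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[8] Z. H. Awan, A. Zaidi, and L. Vandendorpe, "Multiaccess channel with partially cooperating encoders and security constraints," *IEEE Trans. Inf. Forensics Security*, vol. 8, 2013; arXiv:1205.6852.

[9] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557.

[10] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

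[11] J. Xie and S. Ulukus, "Secure degrees of freedom of the Gaussian wiretap channel with helpers and no eavesdropper CSI: Blind cooperative jamming," arXiv:1302.6570.

[12] P. Mukherjee, J. Xie, and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT," arXiv:1506.06114.

[13] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] S.-H. Lee, W. Zhao, and A. Khisti, "Secure degrees of freedom of the Gaussian diamond-wiretap channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[15] S.-H. Lee and A. Khisti, "The wiretapped diamond-relay channel," arXiv:1606.05954.

[16] M. Nafea and A. Yener, "Secure degrees of freedom for the MIMO wire-tap channel with a multi-antenna cooperative jammer," arXiv:1512.07290.

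[17] P. Mukherjee and S. Ulukus, "Secrecy in MIMO networks with no eavesdropper CSIT," arXiv:1610.03475.

[18] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[19] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[20] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[21] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

[22] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[23] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, vol. 1, 1988.

[24] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

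[25] S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
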